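# Variance lower bounds and a phase transition for infinitesimal perturbation analysis of Brown–Resnick random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koch and Robert justify infinitesimal perturbation analysis (IPA) for the Smith field through a moment bound on the pathwise derivative of the log-field that is the same at all sites. We study how far such a bound extends to Brown–Resnick fields on $\mathbb R^d$ with semivariogram $t\gamma$. Derivatives are taken in $t$, and variances are integrated over $t\in[a,b]$. For couplings given by spectral representations, we bound the smallest site-averaged variance explicitly from both sides. When $\gamma$ is analytic and of infinite rank, we prove a comparable lower bound for *every* absolutely continuous coupling, at sites sampled densely from an exponential density. If in addition $\gamma\to\infty$, there is a phase transition at the threshold $t_c$ for mixed moving maxima representations. A site-uniform bound is attainable when $a>t_c$, and no coupling attains one when $a<t_c$. For $\gamma(x)=\frac12\log(1+\|x\|^2)$ and $b<2d$, the optimal variance for dense sites at spatial scale $L$ is of order $\log L$, although the latent fields are analytic.

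## 1 Introduction

Risk measures for spatial extremes are often computed by simulating a fitted max-stable field. Their derivatives in the dependence parameters show how much an estimation error matters. Infinitesimal perturbation analysis (IPA) estimates these derivatives by differentiating the simulated values while the random inputs stay fixed. An IPA estimator therefore depends on how the fields with different parameters are coupled, and different couplings give different variances.

Koch and Robert (2022) introduced stochastic derivative estimation for max-stable fields. They treat the Brown–Resnick field by likelihood ratios and the Smith field by IPA. The core of the second analysis, their Theorem 4, bounds all moments of the derivative of the log-field. Their coupling is stationary, so the bound does not depend on the site. They attribute the feasibility of IPA to the smoothness of the latent fields, and propose extending their conditions to other models. For a Brown–Resnick field with semivariogram $t\gamma$, however, the obvious coupling gives a derivative in $t$ with variance $\gamma(x)/(2t)$ at site $x$, which is typically unbounded. We ask whether a better coupling can always restore a uniform bound.

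The freedom in choosing a pathwise estimator, and its link with optimal transport, were used by Jankowiak and Obermeyer (2018). Hashorva (2025) bounds Kolmogorov and Wasserstein distances between two max-stable laws. Our upper bounds use the representation of Dieker and Mikosch (2015). Our main lower bound uses the tessellation of Dombry and Kabluchko (2018), who showed that its cells are bounded exactly when the field has a mixed moving maxima representation. We know of no earlier lower bound for IPA that shows how the variance for a max-stable field must grow with the region.

Our main contribution is such a bound, valid for all absolutely continuous couplings when $\gamma$ is analytic and of infinite rank (Theorem 2). The coupling may depend on the sites, and it need not be built from storms. The proof shows that finite variance forces it to preserve the storms anyway, in the limit of dense sites. This limits how quickly the cells can change size, whereas the model may require them to change very quickly. For couplings built from spectral representations, we obtain explicit constants without analyticity (Theorem 1). In that class, the estimator of Koch and Robert is exactly minimax for the scale of the Smith field (Proposition 1).

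Our second contribution concerns large regions. For analytic semivariograms of infinite rank that tend to infinity, the mixed moving maxima structure decides whether a uniform bound exists, apart from one boundary case (Theorem 3). A logarithmic semivariogram displays both regimes, and we find its optimal growth rate (Proposition 2).

Section 2 defines the cost of a coupling and states the bounds. Section 3 applies them to large regions, and Section 4 discusses their scope. The proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm and $\bigvee$ for a countable supremum. The positive constants $c$ and $C$ may change from line to line.

## 2 Bounds for stochastic derivative estimators

### 2.1 Brown–Resnick random fields and the cost of IPA

Let $G$ be a centred Gaussian field on $\mathbb R^d$ with continuous paths, stationary increments, $G(0)=0$ and $\mathbb E(G(x)-G(y))^2=2\gamma(x-y)$. Set
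$$\Phi_t^x(y)=\sqrt t\,(G(y)-G(x))-t\gamma(y-x),\qquad \Phi_t=\Phi_t^0 .$$
Let $(U_i)$ be a Poisson process on $(0,\infty)$ with intensity $u^{-2}du$, and let the $\Phi_{t,i}$ be independent copies of $\Phi_t$. The Brown–Resnick field with semivariogram $t\gamma$ is
$$Y_t(x)=\bigvee_i U_i\,e^{\Phi_{t,i}(x)}. \tag{1}$$
It is stationary with standard Fréchet margins (Kabluchko et al., 2009). For the semivariogram $(\|x\|/\kappa)^\psi$, the parameter $t=\kappa^{-\psi}$ is a function of the range.

Fix $0<a<b$. A **scheme** at sites $x_1,\dots,x_M$ is an almost surely (a.s.) absolutely continuous random path
$$[a,b]\ni t\mapsto \mathbf Y_t=(Y_t(x_1),\dots,Y_t(x_M))\in(0,\infty)^M$$
whose law at each $t$ is that given by (1). Put $V_t(x)=\partial_t\log Y_t(x)$. The IPA estimator of $\partial_t\mathbb E H(\mathbf Y_t)$ is
$$\sum_{j=1}^M Y_t(x_j)\,\partial_jH(\mathbf Y_t)\,V_t(x_j). \tag{2}$$
The **cost** at a site and the optimal average cost are
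$$k(x)=\int_a^b\mathbb E\,V_t(x)^2\,dt,\qquad \mathcal K(x_1,\dots,x_M)=\inf_{\text{schemes}}\frac1M\sum_{j=1}^Mk(x_j).$$
The margins do not depend on $t$, so $V_t(x)$ is centred for almost every $t$ when $k(x)<\infty$. Thus $k(x)$ is an integrated variance.

The bounds involve one further quantity. Let $w$ be a probability measure on $\mathbb R^d$ with finite moments of all orders, describing where the sites lie. Let $S\sim w$ be independent of $G$, and put
$$p_t(y)=\frac{e^{\Phi_t^S(y)}}{\int e^{\Phi_t^S}\,dw}.$$
Given $(S,G)$, draw $S'$ from $p_t\,dw$. The **storm width** is
$$\Delta_w(t)=\mathbb E\,\gamma(S-S'). \tag{3}$$
It is finite and non-increasing in $t$ (Lemma 1).

### 2.2 Spectral schemes

#### 2.2.1 General result

A **spectral scheme** on a closed set $D\subset\mathbb R^d$ has the form
$$Y_t(x)=\bigvee_iU_iZ_t(x,\zeta_i),\qquad x\in D,$$
and has the law (1) for each $t$. Here $(U_i,\zeta_i)$ is a Poisson process with intensity $u^{-2}du\,\rho(d\zeta)$, where $\rho$ is $\sigma$-finite. The function $Z$ is positive, measurable, continuous in $x$ and absolutely continuous in $t$. Its cost is
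$$k(x)=\int_a^b\!\!\int\frac{(\partial_tZ_t(x,\zeta))^2}{Z_t(x,\zeta)}\,\rho(d\zeta)\,dt. \tag{4}$$
Appendix A.1 shows that this agrees with the earlier definition. Let $\mathcal K^{\rm sp}(w)$ be the infimum of $\int k\,dw$ over spectral schemes on the support of $w$.

By Theorem 2.1 of Dieker and Mikosch (2015), the choice $\zeta=(S,G)$ and $Z_t=p_t$ has the law (1).

**Theorem 1.** *For every $\gamma$ and $w$ as above,*
$$\int_a^b\frac{\Delta_w(t)}{4t}\,dt\ \le\ \mathcal K^{\rm sp}(w)\ \le\ \int_a^b\frac{\Delta_w(t)}{4t}\,dt+\frac{\Delta_w(a)-\Delta_w(b)}2 .$$
*The right-hand side is exactly the average cost of $Z_t=p_t$.*

Taking $w$ to be an empirical measure gives bounds for any finite set of sites.

#### 2.2.2 The case of the Smith random field

Let $\gamma(x)=x'\Sigma^{-1}x/2$, with $\Sigma$ positive definite. In the scheme of Koch and Robert, $\rho$ is Lebesgue measure and $Z_t(x,\zeta)$ is the centred Gaussian density with covariance $\Sigma/t$, evaluated at $x-\zeta$.

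**Proposition 1.** *This scheme has $k(x)=\frac d2(a^{-1}-b^{-1})$ at every site. Every spectral scheme on $\mathbb R^d$ for the same family has $\sup_xk(x)\ge\frac d2(a^{-1}-b^{-1})$.*

### 2.3 Arbitrary schemes

Theorem 1 leaves open whether another construction, such as a transport map adapted to the sites, could do much better. We address this under the following assumption.

**(An)** The function $\gamma$ is real-analytic near the origin and has *infinite rank*, meaning that the variables $G(x)$, $x\in\mathbb R^d$, span an infinite-dimensional space.

For $L\ge1$, let $w_L$ have density proportional to $e^{-\|x\|/L}$, and write $\Delta_L=\Delta_{w_L}$.

**Theorem 2.** *Assume (An). There is $c>0$, depending only on $d,\gamma,a,b$, with the following property. For every $L\ge1$ and every sequence of sites whose empirical measures converge weakly to $w_L$,*
$$\liminf_{M\to\infty}\mathcal K(x_1,\dots,x_M)\ \ge\ c\,\Delta_L(b)-1.$$
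*If the sites are drawn independently from $w_L$, then also, a.s.,*
$$\limsup_{M\to\infty}\mathcal K(x_1,\dots,x_M)\ \le\ \Big(\frac12+\frac14\log\frac ba\Big)\Delta_L(a).$$

The constant $c$ does not depend on $L$. The lower bound comes from comparing two time scales. A scheme of cost $\mathcal K$ changes the mass of a typical cell by at most a factor of two over suitable parameter intervals of length $c(1+\mathcal K)^{-1/2}$. Yet when $\Delta_L$ is large, the law of the logarithm of this mass moves by more than its own spread over an interval of length $C\Delta_L^{-1/2}$.

## 3 Application to large regions

### 3.1 A phase transition

The following are equivalent (Dombry and Kabluchko, 2017, Theorem 3):

- $Y_t$ has a mixed moving maxima representation;
- $\int e^{\Phi_t(y)}dy<\infty$ a.s.;
- $e^{\Phi_t(y)}\to0$ a.s. as $\|y\|\to\infty$.

Let $t_c\in[0,\infty]$ be the infimum of the values $t>0$ for which they hold.

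**Theorem 3.** *Assume that $\gamma(x)\to\infty$ as $\|x\|\to\infty$.*

*i) Let $a>t_c$ and put $f_t=e^{\Phi_t}/\int e^{\Phi_t(y)}dy$. Let $(U_i,C_i)$ be a Poisson process with intensity $u^{-2}du\,dc$, and let the $(f_{t,i})_t$ be independent copies of $(f_t)_t$. Then*
$$Y_t(x)=\bigvee_iU_if_{t,i}(x-C_i) \tag{5}$$
*is a stationary spectral scheme. The Lipschitz constant of $t\mapsto\log Y_t(x)$ has finite moments of all orders, which do not depend on $x$. The estimator (2) is unbiased at every $t\in(a,b)$ whenever $H$ is continuously differentiable and, for some $p>1$,*
$$\max_j\ \mathbb E\sup_{t\in[a,b]}|Y_t(x_j)\,\partial_jH(\mathbf Y_t)|^p<\infty.$$

*ii) Let $a<t_c$. Every spectral scheme on $\mathbb R^d$ has $\sup_xk(x)=\infty$. Under (An), moreover,*
$$\sup_M\ \sup_{x_1,\dots,x_M}\mathcal K(x_1,\dots,x_M)=\infty.$$

For the scale parameter, part i) extends Theorems 2 and 4 of Koch and Robert. It covers $\gamma(x)=\|x\|^\psi$ for all $0<\psi\le2$. Indeed, self-similarity and the Borel–Cantelli lemma give $G(x)=o(\|x\|^\psi)$ a.s., so $t_c=0$. Part ii) shows that, under (An), the uniform moment bound cannot be extended below $t_c$, even if a new scheme is designed for each set of sites.

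### 3.2 A specific semivariogram

The function
$$\gamma(x)=\tfrac12\log(1+\|x\|^2)=\int_0^\infty\big(1-e^{-s\|x\|^2}\big)\frac{e^{-s}}{2s}\,ds \tag{6}$$
is a semivariogram in every dimension. It satisfies (An), since it is analytic and Gaussian kernels are strictly positive definite.

**Proposition 2.** *Assume that $\gamma(x)/\log\|x\|\to1$, as in (6). Then $t_c=2d$. For $b<2d$, the following hold as $L\to\infty$.*

*i) If $w$ is uniform on the grid $\{1,\dots,L\}^d$, or if $w=w_L$, then*
$$\mathcal K^{\rm sp}(w)\sim\tfrac14\log(b/a)\,\log L .$$

*ii) Under (An), for large $L$ and sites drawn independently from $w_L$, a.s.*
$$c\log L\le\liminf_{M\to\infty}\mathcal K(x_1,\dots,x_M)\le\limsup_{M\to\infty}\mathcal K(x_1,\dots,x_M)\le C\log L .$$

The value $2d$ is the familiar critical point of Gaussian multiplicative chaos (Kahane, 1985). What matters here is its effect on the cost. The obvious scheme (1) has $k(x)=\frac12\log(b/a)\gamma(x)$ on both sides of $2d$. Above $2d$, scheme (5) removes this growth. Below $2d$, the best spectral scheme gains asymptotically a factor of two, and under (An) no scheme gains more than a constant factor at dense sites.

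## 4 Discussion

Smooth latent fields are neither necessary nor sufficient for an IPA variance that is uniform over sites. Rough fractional Brown–Resnick fields admit such a bound. The analytic model (6) does not when $a<2d$. For analytic semivariograms of infinite rank tending to infinity, the dividing point is $t_c$.

We have treated only the scale parameter, and the case $a=t_c$ remains undecided. Theorem 2 lets $M\to\infty$ at fixed $L$ and gives no rate in $M$. The lower bounds concern one coupling used at all the sites, and do not exclude a good estimator tailored to a single performance $H$. Finally, we do not know whether Theorem 2 holds for rough semivariograms, where distant pieces of a storm are no longer linked by analytic continuation.

## A Proofs of the main results

### A.1 Preliminaries

**Storms and cells.** Let $\Psi\ge0$ be a measurable functional that is unchanged when a constant is added to its argument. The Cameron–Martin formula gives
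$$\mathbb E\big[e^{\Phi_t^x(y)}\Psi(\Phi_t^x)\big]=\mathbb E\,\Psi(\Phi_t^y); \tag{7}$$
see Dieker and Mikosch (2015, Lemma 5.2).

Call the functions $\log U_i+\Phi_{t,i}$ *storms*, and write $X_t=\log Y_t$ for their maximum. By (7), for any $x$, their intensity is the image of $e^{-u}du\otimes\mathbb P$ under $u+\Phi_t^x$. By Mecke's formula, a.s. exactly one storm $\varphi$ is maximal at $x$. Its value $\varphi(x)$ is standard Gumbel, and $\varphi-\varphi(x)$ has the law of $\Phi_t^x$. The *cell* of a storm is the set where it is maximal. The cells a.s. partition $\mathbb R^d$ up to a null set.

**Formula (4).** If its right-hand side is finite, the Cauchy–Schwarz inequality gives $\int\sup_tZ_t(x,\zeta)\,\rho(d\zeta)<\infty$. Also $\inf_tY_t(x)>0$. So $Y_t(x)$ is a maximum of finitely many absolutely continuous functions of $t$.

Whenever $Y_t(x)$ is absolutely continuous, its derivative agrees for almost every $t$ with that of the maximal term. The mark of that term has law $Z_t(x,\zeta)\rho(d\zeta)$, which gives (4).

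**Gaussian isoperimetry.** Let $\mathcal N$ be the standard normal distribution function and $\mathcal B$ the unit ball of the Cameron–Martin space of $G$. The inequality of Borell (1975) states that
$$\mathbb P(G\in\mathcal A+r\mathcal B)\ge\mathcal N\big(\mathcal N^{-1}(\mathbb P(G\in\mathcal A))+r\big),\qquad r\ge 0.$$
Each $h\in r\mathcal B$ satisfies $|h|\le r\sqrt{2\gamma}$. Hence, if $\mathbb P(G\in\mathcal A)\ge1/4$, there is a random variable $\Theta$, with a universal Gaussian tail bound, such that a.s. some $G_0\in\mathcal A$ satisfies
$$|G-G_0|\le\beta\gamma+\frac{\Theta^2}{2\beta}\quad\text{on }\mathbb R^d,\ \text{for all }\beta>0. \tag{8}$$

### A.2 Proof of Theorem 1

Write $\Delta=\Delta_w$ and
$$F_t=\log\int e^{\Phi_t^S}dw=-\log p_t(S).$$
We regard $p_t$ as a posterior density in a Gaussian channel. The next lemma collects standard facts about such channels in the form we need. Part ii) is the identity of Guo et al. (2005).

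**Lemma 1.** *The moments of $F_t$ are locally bounded in $t$, and the following hold.*

*i) Given $p_t$, the sites $S$ and $S'$ are independent with law $p_t\,dw$. The function $\Delta$ is finite and non-increasing on $[0,\infty)$.*

*ii) $\mathbb EF_t=-\frac12\int_0^t\Delta(s)\,ds$.*

*iii) $\mathbb E\operatorname{Var}(F_t\mid S)\le t\Delta(t)$.*

*iv) The average cost of $Z_t=p_t$ equals the upper bound in Theorem 1.*

*Proof.* We have $\mathbb Ee^{F_t}=1$ and $F_t\ge\int\Phi_t^S\,dw$. Since $\gamma$ grows at most quadratically, the moment bounds follow, and $\mathbb EF_t\to0$ as $t\to0$.

By (7), the law of $p_t$ given $S=y$ has density $p_t(y)/p_t(0)$ with respect to its law given $S=0$. Bayes' formula gives the first claim in i).

Let $\mathbf e(x)$ denote $G(x)$ viewed as a vector in $L^2$, so that $|\mathbf e(x)-\mathbf e(y)|^2=2\gamma(x-y)$. Then
$$\Delta(t)=\mathbb E\big|\mathbf e(S)-\mathbb E[\mathbf e(S)\mid p_t]\big|^2. \tag{9}$$
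For $s<t$ and an independent copy $\tilde G$ of $G$, normalize
$$\exp\big((s/t)\log p_t+\sqrt{s-s^2/t}\,\tilde G\big).$$
Jointly with $S$, the result has the law of $p_s$. So (9) gives $\Delta(s)\ge\Delta(t)$, and $\Delta(0)$ is finite.

Given $S$, the Gaussian gradient of $F_t$ is $\sqrt t\,(\int\mathbf e\,p_t\,dw-\mathbf e(S))$. The Gaussian Poincaré inequality and (9) give iii).

Put $g=G(S')-G(S)$ and $\Gamma=\gamma(S'-S)$. Then
$$\sqrt t\,g-t\Gamma=\log p_t(S')-\log p_t(S).$$
By i), this has mean zero, so $\mathbb Eg=\sqrt t\,\Delta(t)$. It also shows that $g$, like $\Gamma$, has moments locally bounded in $t>0$.

Write $\langle\cdot\rangle$ for averaging over $S'$ only. Differentiation gives
$$\partial_tF_t=\Big\langle\frac g{2\sqrt t}-\Gamma\Big\rangle,\qquad \partial_t^2F_t=\int(\partial_t\log p_t)^2p_t\,dw-\frac{\langle g\rangle}{4t^{3/2}}.$$
This is legitimate because $\mathbb E\int|\partial_t^je^{\Phi_t^S}|\,dw$ is locally bounded in $t>0$ for each $j$. The first identity gives $\mathbb E\,\partial_tF_t=-\Delta(t)/2$, and hence ii). Integrating the second over $[a,b]$ and taking expectations gives iv). ∎

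It remains to prove the lower bound. Consider a spectral scheme with $\int k\,dw<\infty$, and put $A_t=\int Z_t\,dw$. By uniqueness of the exponent measure, $Z_t/Z_t(x)$ has the law of $e^{\Phi_t^x}$ under $Z_t(x)\,d\rho$. Thus, under $Z_t\,d\rho\,dw$, the pair $(x,\log(Z_t(x)/A_t))$ has the law of $(S,-F_t)$. In particular,
$$-\mathbb EF_t=\iint Z_t\log(Z_t/A_t)\,d\rho\,dw.$$

By the Cauchy–Schwarz inequality, $\partial_tZ_t$ and $\partial_tZ_t\log(Z_t/A_t)$ are integrable in $(t,\zeta,x)$. So $A_t$ is absolutely continuous for almost every $\zeta$. The derivative of the integrand is
$$\partial_tZ_t\log(Z_t/A_t)+\partial_tZ_t-Z_t\,\partial_tA_t/A_t.$$
All three terms are integrable, and the last two cancel after integration against $w$.

Moreover, $\int\partial_tZ_t(x)\,d\rho=0$ for almost every $(t,x)$, because the margins are fixed. Hence, for almost every $t$,
$$\frac{\Delta(t)}2=\iint\partial_tZ_t(x)\Big(\log\frac{Z_t(x)}{A_t}+\mathbb E[F_t\mid S=x]\Big)d\rho\,dw.$$
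Another application of the Cauchy–Schwarz inequality gives
$$\frac{\Delta(t)^2}4\le\mathbb E\operatorname{Var}(F_t\mid S)\iint\frac{(\partial_tZ_t)^2}{Z_t}\,d\rho\,dw. \tag{10}$$
Apply Lemma 1 iii) and integrate over $t$. ∎

### A.3 Proof of Theorem 2

The upper bound follows from Theorem 1, the monotonicity of $\Delta_L$ and the law of large numbers. For the lower bound, write $w=w_L$ and assume that $\mathcal K=\liminf_M\mathcal K(x_1,\dots,x_M)$ is finite. No constant below depends on $L$.

#### A.3.1 Reduction to a coupling of fields

Along a subsequence, choose schemes whose average costs tend to $\mathcal K$. Let $\mathcal T$ be the set of dyadic subdivision points of $[a,b]$. For each $t\in\mathcal T$, use a regular conditional distribution to extend $\log\mathbf Y_t$ to a continuous field $X_t^M$ with the law of $\log Y_t$.

The laws of $(X_t^M)_{t\in\mathcal T}$ on $C(\mathbb R^d)^{\mathcal T}$ have fixed marginals, so they are tight. Let $(X_t)_{t\in\mathcal T}$ be a subsequential limit.

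For fixed $s,t$, the functions $x\mapsto\mathbb E(X_t^M(x)-X_s^M(x))^2$ are uniformly bounded and equicontinuous, again because the marginals are fixed. They converge pointwise by uniform integrability. Their integrals against the empirical measures therefore converge to $\int\mathbb E(X_t-X_s)^2dw$.

For a dyadic interval $I$, let $u_0<\dots<u_{2^k}$ divide $I$ into equal parts, and put
$$\mathcal E(x,I)=\lim_{k\to\infty}\frac{2^k}{|I|}\sum_j\mathbb E\big(X_{u_{j+1}}(x)-X_{u_j}(x)\big)^2.$$
The limit is increasing, and it is additive in $I$. For a scheme, each such sum over $[a,b]$ is at most $k(x)$. Consequently,
$$\int\mathcal E(x,[a,b])\,w(dx)\le\mathcal K. \tag{11}$$

Finally, enlarge the probability space so that each $X_t$, $t\in\mathcal T$, is the maximum of a Poisson process of storms. No relation between the storms at different parameter values is assumed.

#### A.3.2 Rigidity of the cells

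Let $S\sim w$ be independent of all these fields and storms. Let $m_t$ be the $w$-mass of the cell of $X_t$ that contains $S$. The key step is the following.

**Proposition 3.** *There is $\delta>0$, depending only on $d,\gamma,a,b$, such that every dyadic interval $I=[s,t]$ with $|I|\int\mathcal E(x,I)\,w(dx)\le\delta$ satisfies*
$$\mathbb P\big(\tfrac12\le m_s/m_t\le2\big)\ge0.95 .$$

We first record a consequence of (An). Cauchy's estimates for the covariance show that the Taylor coefficients of $G$ at the origin have $L^2$ norms growing at most geometrically. The Taylor series therefore converges a.s. on a fixed complex ball. By stationarity of increments, $G$ and $\gamma$ extend holomorphically to a tube $\{\|\operatorname{Im}z\|<3r\}$ for some $r>0$. By Fernique's theorem, the supremum of $|G|$ on a compact subset of this tube has a Gaussian tail.

The next lemma is a form of propagation of smallness from measurable sets (see Vessella, 1999). We include a proof because the dependence on the measure of the set matters.

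**Lemma 2.** *Let $Q$ be a closed cube, in any dimension. Let $f$ be holomorphic with $|f|\le1$ within complex distance $2r$ of $Q$, and real at real points. Suppose that $|f|\le\tau\le1$ on a fraction $\nu>0$ of $Q$. Then*
$$\sup_Q|f|\le C\tau^{c/\log(2/\nu)},$$
*where $c$ and $C$ depend only on $r$ and on the side and dimension of $Q$.*

*Proof.* First consider a line segment of length $\ell=r/2$ that meets $Q$. Suppose that $|f|\le\tau$ on a fraction $\nu'$ of it. Choose $N+1$ points of that set with $\|y_i-y_j\|\ge|i-j|\nu'\ell/N$.

On the segment, the Lagrange interpolant of $f$ at these points is bounded by $\tau(2e/\nu')^N$. Cauchy's estimate bounds the interpolation error by $2^{-N-1}$. Taking $N=\lfloor\log(1/\tau)/\log(4e/\nu')\rfloor$ gives
$$|f|\le4\tau^{\log2/\log(4e/\nu')} \tag{12}$$
on the segment.

Now fix $x\in Q$. In polar coordinates about $x$, some ray meets $Q\cap\{|f|\le\tau\}$ in length at least $c\nu$. Cover the part of this ray in $Q$ by boundedly many segments of length $\ell$, with consecutive segments overlapping by half. Apply (12) to one for which $\nu'\ge c\nu$. Then apply it repeatedly with $\nu'=1/2$ until $x$ is reached. ∎

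Fix a cube $Q$ with centre $x_0$, and an integer $n$. Call a storm *relevant* if it reaches the level $-2\log n$ on $Q$. Write $X^{-\varphi}$ for the maximum of the storms other than $\varphi$.

**Lemma 3.** *Fix $c_1,\theta>0$, and choose $j_0\ge2$ such that $c_1j/\log(2j)\ge12$ for all $j\ge j_0$. For all large $n$, uniformly in $t\in[a,b]$, the following hold together with probability at least $1-4^{-n}$.*

- *(R1) The set $\{X_t<-2\log n\}$ fills at most $1/8$ of $Q$.*
- *(R2) There are at most $n^3$ relevant storms. Each satisfies $\varphi(x_0)\ge-n^{2/3}$, and $|\varphi|\le n^2$ within complex distance $2r$ of $Q$.*
- *(R3) For $j_0\le j\le n^3$, no $j$ relevant storms have their values at $x_0$ in an interval of length $\exp(-c_1n/\log(2j))$.*
- *(R4) For each relevant $\varphi$, the set $\{|\varphi-X^{-\varphi}|\le e^{-\theta n}\}$ fills at most $n^{-2}$ of $Q$.*

*Proof.* We show that each property contributes $o(4^{-n})$ to the failure probability. For (R1), use $\mathbb P(X_t(y)<-2\log n)=e^{-n^2}$ and Markov's inequality.

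For (R2), write a storm as $u+\Phi_t^{x_0}$. Let $B$ be the supremum of $|\Phi_t^{x_0}|$ on the complex neighbourhood. Relevance implies $u\ge-2\log n-B$. So the number of relevant storms is Poisson with mean at most $n^2\mathbb Ee^B$, and it exceeds $n^3$ with probability at most $e^{-n^3}$ for large $n$. The mean number of relevant storms with $B>n^{2/3}/2$ or $u>n^2/2$ is at most
$$n^2\,\mathbb E[e^B;\,B>n^{2/3}/2]+e^{-n^2/2}\le e^{-cn^{4/3}}.$$
All other relevant storms satisfy (R2). From now on, we need only count storms with $u\ge-n^{2/3}$.

The values at $x_0$ have intensity $e^{-u}du$. For large $n$ and $j_0\le j\le n^3$, the mean number of $j$-tuples violating (R3) is thus at most
$$\exp\Big(jn^{2/3}-\frac{c_1n(j-1)}{\log(2j)}\Big)\le\exp\Big(-\frac{c_1nj}{4\log(2j)}\Big)\le e^{-3n}.$$
Sum this over $j$.

For (R4), fix an integer $k\ge3/\theta$. Let $D(y_1,\dots,y_k)$ be the determinant of the covariance matrix of $(G(y_i)-G(x_0))_i$. By (An), $D$ is analytic and not identically zero on $Q^k$. By Lemma 2, there is $C_k$ such that $\{D\le n^{-C_k}\}$ fills at most $n^{-2k}/2$ of $Q^k$ for large $n$.

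Take any fixed measurable function $h$, and put $E=\{y\in Q:|\Phi_t^{x_0}(y)-h(y)|\le e^{-\theta n}\}$. Bounding the Gaussian density shows that the expected fraction of $Q^k$ filled by $E^k\cap\{D>n^{-C_k}\}$ is at most $Cn^{C_k/2}e^{-3n}$. If $E$ fills more than $n^{-2}$ of $Q$, that fraction is at least $n^{-2k}/2$. This event therefore has probability at most $n^Ce^{-3n}$, uniformly in $h$.

By Mecke's formula, the mean number of storms with $u\ge-n^{2/3}$ that violate (R4) is at most $e^{n^{2/3}}n^Ce^{-3n}$. ∎

We now fix the constants. By Lemma 2, we can choose $c_1>0$ so that the following holds for large $n$ and all $1\le j\le n^3$. If two storms obey the bound $n^2$ in (R2) and differ by at most $2^{-n/8}$ on a fraction $1/(4j^2)$ of $Q$, then
$$\sup_Q|\varphi-\varphi'|\le\tfrac12\exp(-c_1n/\log(2j)). \tag{13}$$
Put $\theta_0=\min\{c_1/\log(2j_0),1/20\}$. Call a field with its storms *$n$-regular* on $Q$ if (R1)–(R4) hold with $\theta=\theta_0$.

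The *share* of a storm is the fraction of $Q$ in its cell. Write $\|\cdot\|_Q$ for the $L^2$ norm under the uniform probability on $Q$.

**Lemma 4.** *For large $n$, let $X$ and $X'$ be $n$-regular on $Q$, with $\|X-X'\|_Q\le2^{-n/4}$. If a storm $\varphi$ of $X$ has share $\nu\ge3/4$, then some storm of $X'$ has share at least $\nu-2n^{-2}$.*

*Proof.* By (R1), $\varphi$ is relevant. Let $E$ be the part of its cell in $Q$ where $|X-X'|\le2^{-n/8}$. By Chebyshev's inequality, $E$ fills at least $\nu-2^{-n/4}$ of $Q$. By (R1), the part of $E$ covered by cells of relevant storms of $X'$ fills at least half of $Q$.

Order these storms by decreasing overlap of their cells with $E$. Since $\sum_j1/(4j^2)<1/2$, for some $j\le n^3$ the first $j$ overlaps each fill at least $1/(4j^2)$ of $Q$. All these $j$ storms satisfy (13), so (R3) forces $j<j_0$. The first of them, $\varphi'$, thus satisfies $\sup_Q|\varphi-\varphi'|\le\frac12e^{-\theta_0n}$.

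It follows that $|X'-\varphi'|\le e^{-\theta_0n}$ on $E$. Outside the cell of $\varphi'$, the field $X'$ is the maximum of the other storms. By (R4), the part of $E$ outside that cell fills at most $n^{-2}$ of $Q$. ∎

*Proof of Proposition 3.* Put $\eta=1/900$.

**Step 1: choice of cubes.** By Theorem 2 of Dombry et al. (2018), the probability that $x$ and $y$ lie in the same cell is
$$\mathbb E\Big[1\big/\tilde{\mathbb E}\max\big(1,e^{\tilde\Phi_t^x(y)-\Phi_t^x(y)}\big)\Big],$$
where $\tilde{\mathbb E}$ averages over an independent copy $\tilde\Phi$. By Jensen's inequality, this tends to one as $x-y\to0$, uniformly in $t\le b$.

We can therefore tile $\mathbb R^d$ by equal cubes so small that, in each, some storm of $X_s$ has share at least $1-\eta$ with probability at least $1-\eta$. We also require the density of $w$ to vary by at most a factor of two on each cube. The side can be chosen independently of $L$ and $s$.

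Choose $n_0$ so that Lemmas 3 and 4 apply to these cubes for all $n\ge n_0$, and so that
$$\sum_{n\ge n_0}2n^{-2}\le\eta,\qquad\sum_{n\ge n_0}(2^{-n}+2^{-n/2})\le\eta.$$
Set $\delta=\eta2^{-n_0-1}$. For $n\ge n_0$, let $\mathcal T_n$ be the grid dividing $I$ into $2^{n-n_0}$ equal parts. It has at most $2^n$ points.

Call a cube $Q$ *good* if:

- some storm of $X_s$ has share at least $1-\eta$;
- $X_u$ is $n$-regular on $Q$ for every $n\ge n_0$ and $u\in\mathcal T_n$;
- $\|X_u-X_{u'}\|_Q\le2^{-n/4}$ for every $n\ge n_0$ and all neighbours $u,u'$ in $\mathcal T_n$.

Suppose that $|I|\int_Q\mathcal E(x,I)\,w(dx)\le2^{-n_0-1}w(Q)$. Then the sum of $\mathbb E\|X_u-X_{u'}\|_Q^2$ over neighbouring pairs in $\mathcal T_n$ is at most $2^{-n}$. By Markov's inequality and Lemma 3, $Q$ is good with probability at least $1-2\eta$. The remaining cubes have total $w$-mass at most $\eta$. So the cubes that are not good have expected total mass at most $3\eta$.

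**Step 2: each good cube keeps a leading storm.** Apply Lemma 4 successively on $\mathcal T_{n_0},\mathcal T_{n_0+1},\dots$, reaching each new point from a neighbour already treated. The total loss of share is at most $\eta$. Thus, on a good cube, every $X_u$ with $u\in\bigcup_n\mathcal T_n$ has a storm of share at least $1-2\eta$. Call it the *leader* of the cube at $u$.

**Step 3: leaders neither split nor merge.** We claim that, a.s., two good cubes $Q,Q'$ have the same leader at $s$ if and only if they have the same leader at $t$.

Fix a cube $Q^*$ containing both. By Lemma 3 and the Borel–Cantelli lemma, a.s. (R2) holds on $Q^*$ for all large $n$ and all $u\in\mathcal T_n$. By (R1), the leaders of $Q$ and $Q'$ are relevant for $Q^*$.

For neighbours $u,u'\in\mathcal T_n$, the leaders of $Q$ at $u$ and $u'$ differ by at most $2^{-n/8}$ on half of $Q$. This is a fixed fraction of $Q^*$. By Lemma 2, for large $n$ they differ by at most $\frac12e^{-\theta n}$ throughout $Q^*$, where $\theta=\theta(Q,Q')>0$ is non-random. The same holds for the leaders of $Q'$.

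Apply Lemma 3 on $Q$ with this $\theta$. By the Borel–Cantelli lemma again, a.s. (R4) holds for all large $n$ and all $u\in\mathcal T_n$.

Fix such a large $n$. Suppose that $Q$ and $Q'$ have the same leader at $u$ but different leaders at a neighbour $u'$. Those two storms differ by at most $e^{-\theta n}$ on $Q$. The leader $\varphi$ of $Q$ at $u'$ then satisfies $0\le\varphi-X^{-\varphi}\le e^{-\theta n}$ on its cell in $Q$, contrary to (R4). Moving along $\mathcal T_n$ proves the claim for this pair of cubes. There are only countably many pairs.

**Step 4: comparison of masses.** Let $\mathcal U$ consist of the points of good cubes that lie in the cell of their cube's leader at both $s$ and $t$. By Step 3, the two tessellations induce the same partition of $\mathcal U$, up to null sets.

The set $\mathcal U$ omits a fraction at most $3\eta$ of each good cube, hence at most $6\eta$ of its $w$-mass. So $\mathbb E\,w(\mathcal U^c)\le9\eta$. In either tessellation, the cells with less than half their mass in $\mathcal U$ have total mass at most $2w(\mathcal U^c)$.

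With probability at least $1-45\eta=0.95$, therefore, $S$ lies in $\mathcal U$ and both its cells have at least half their mass there. In that case $\frac12\le m_s/m_t\le2$. ∎

#### A.3.3 From cell masses to the storm width

Let $\varphi$ be the storm of $X_t$ that is maximal at $S$, and now put $A_t=\int e^\varphi dw$. By Appendix A.1,
$$\log A_t-X_t(S)\ \text{ has the law of }F_t. \tag{14}$$

**Lemma 5.** *For $z>0$ and any interval $J$ of length $\ell\ge1$,*
$$\mathbb P(m_t>zA_t)\le\frac1z,\qquad\mathbb P\big(A_t>zm_t,\ \{\log A_t,\log m_t\}\cap J\ne\emptyset\big)\le\frac{7\ell}z.$$

*Proof.* Let $m^{(i)}$ and $A^{(i)}$ be the cell mass and the integral of $e^{\varphi_i}$ for storm $\varphi_i$. Given the storms, $S$ selects storm $i$ with probability $m^{(i)}$. By the Cauchy–Schwarz inequality,
$$(m^{(i)})^2\le A^{(i)}\int_{\text{cell }i}e^{-X_t}dw.$$
Summing gives $\mathbb E[m_t/A_t]\le1$, which proves the first bound.

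The $A^{(i)}$ have intensity $v^{-2}dv$. The case $\log A_t\in J$ therefore contributes at most $z^{-1}\int_{\log v\in J}v^{-1}dv=\ell/z$.

For the other case, cover $J$ by at most $2\ell$ intervals $[k,k+1]$. A storm contributing to one of them has $m^{(i)}\le e^{k+1}$ and $A^{(i)}>ze^k$. Each interval thus contributes at most $e/z$. ∎

The exponential form of $w$ lets us remove the dependence on $S$. By stationarity of increments, we may replace $\Phi_t^S(S+\cdot)$ by $\Phi_t$, independent of $S$. Then
$$\Big|F_t-\log\int e^{\Phi_t}dw\Big|\le\|S\|/L. \tag{15}$$
The variable $\|S\|/L$ is Gamma distributed with shape $d$. Together with Lemma 1 iii), this gives
$$\operatorname{Var}F_t\le t\Delta_L(t)+d(d+1). \tag{16}$$

The next lemma turns a quantile bound at one parameter into a bound on the mean at a larger one. It uses isoperimetry in the spirit of the decoding thresholds of Tillich and Zémor (2004).

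**Lemma 6.** *If $0<s<t$ and $\mathbb P(F_s\le u)\ge1/2$, then $\mathbb EF_t\le u+Ct/(t-s)$, where $C$ depends only on $d$.*

*Proof.* Let $W=\int\mathbf 1\{p_t(y)\le p_t(S)\}\,p_t(y)\,w(dy)$. By Lemma 1 i), $\mathbb P(W\le v)\le v$, so $\mathbb E[-\log W]\le1$.

Now $We^{F_t}$ is the integral of $e^{\Phi_t^S}$ over $\{\Phi_t^S\le0\}$. On that set, $\Phi_t^S\le\sqrt{s/t}\,\Phi_t^S$. Shifting as in (15) gives
$$\mathbb EF_t\le1+d+\mathbb E\log\int e^{\sqrt s\,(G-\sqrt t\,\gamma)}dw.$$

By (15) and Markov's inequality, the set
$$\mathcal A=\Big\{G_0:\log\int e^{\sqrt s\,(G_0-\sqrt s\,\gamma)}dw\le u+4d\Big\}$$
has probability at least $1/4$. Apply (8) with $\beta=\sqrt t-\sqrt s$. It gives
$$\log\int e^{\sqrt s\,(G-\sqrt t\,\gamma)}dw\le u+4d+\frac{\sqrt s\,\Theta^2}{2\beta}.$$
Since $\sqrt s/\beta\le2t/(t-s)$, the result follows. ∎

We can now finish the proof of Theorem 2. Let $\varepsilon$ be the largest number of the form $2^{-k}(b-a)$, $k\ge0$, with $\varepsilon^2\mathcal K\le\delta(b-a)$. Then $\varepsilon^{-2}\le C(1+\mathcal K)$. By (11), Proposition 3 applies to some dyadic interval $[s,t]$ of length $\varepsilon$.

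By (14) and (16), we can choose $\sigma=C(1+\sqrt{\Delta_L(t)})\ge1$ such that
$$\mathbb P(|\log A_t-\mathbb EF_t|\le\sigma)\ge0.95.$$
Lemma 5 with $z=280\sigma$, followed by Proposition 3, gives
$$\mathbb P(|\log m_s-\mathbb EF_t|\le8\sigma)\ge0.84.$$
Lemma 5 at $s$, with $z=2240\sigma$, then gives $\log A_s\le\mathbb EF_t+16\sigma$ with probability at least $0.79$. Since $\mathbb P(X_s(S)<-1)<0.07$, (14) yields
$$\mathbb P(F_s\le\mathbb EF_t+17\sigma)\ge1/2.$$

Apply Lemma 6 between $s$ and $(s+t)/2$, and use Lemma 1 i)–ii). We obtain
$$\frac\varepsilon4\Delta_L(t)\le\mathbb EF_{(s+t)/2}-\mathbb EF_t\le C\Big(1+\sqrt{\Delta_L(t)}+\frac1\varepsilon\Big).$$
Since $\varepsilon\le b-a$, it follows that
$$\Delta_L(b)\le\Delta_L(t)\le C\varepsilon^{-2}\le C(1+\mathcal K).\qquad∎$$

### A.4 Proof of Theorem 3

**Part i).** Choose $0<\lambda<\lambda_1<\sqrt a$ such that the equivalent conditions of Section 3.1 hold at $t=\lambda^2$. Using also the symmetry of $G$, for large $u$ the event
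$$\Big\{|G|\le\lambda\gamma+u\ \text{on }\mathbb R^d,\quad\int e^{\lambda(G-\lambda\gamma)}dy\le e^u\Big\}$$
has probability at least $1/4$. By (8) with $\beta=\lambda_1-\lambda$, there is a random $T\ge1$, with all moments finite, such that
$$|G|\le\lambda_1\gamma+T,\qquad\int e^{\lambda(G-\lambda_1\gamma)}dy\le e^T.$$

For $t\in[a,b]$ and $c=\sqrt a(\sqrt a-\lambda_1)$, it follows that
$$\Phi_t\le\lambda(G-\lambda_1\gamma)+\sqrt b\,T-c\gamma.$$
Also, $\Phi_t\ge-CT$ on the unit ball. Hence $f_t$ is well defined and $\int f_te^{c\gamma}dy\le e^{CT}$. Therefore $\int f_t\gamma^qdy\le C_qT^q$ for every $q\ge1$.

Since $|\partial_t\Phi_t|\le C(T+\gamma)$, dominated differentiation gives
$$|\partial_t\log f_t|\le B:=C(T+\gamma).$$
Put $f^*=\sup_tf_t$ and $f_*=\inf_tf_t$. From $f^*\le f_a+B\int_a^bf_t\,dt$ we get
$$\mathbb E\int f^*B^q\,dy<\infty\qquad\text{for all }q\ge0. \tag{17}$$

Next we identify the law of (5). The field $f_t(\cdot-y)$ is distributed as the normalization of $e^{\Phi_t^y}$. So (7) gives, for positive $z_j$,
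$$\int\mathbb E\max_j\frac{f_t(x_j-y)}{z_j}\,dy=\mathbb E\Big[\int e^{\Phi_t(y)}dy\ \max_j\frac{f_t(x_j)}{z_j}\Big]=\mathbb E\max_j\frac{e^{\Phi_t(x_j)}}{z_j}.$$
Thus (5) has the law (1). It is stationary jointly in $t$ by construction.

The variable $\bigvee_iU_if_{*,i}(x-C_i)$ is Fréchet with scale $c_*=\mathbb E\int f_*dy>0$. A term that is maximal at $x$ for some $t$ must have $U_if_i^*(x-C_i)$ at least as large as this variable computed from the other terms. By Mecke's formula, the expected sum of $B_i(x-C_i)^q$ over such terms is at most
$$\mathbb E\iint u^{-2}e^{-c_*/(uf^*(y))}B(y)^q\,du\,dy=c_*^{-1}\,\mathbb E\int f^*B^qdy<\infty.$$
This bounds the $q$-th moment of the Lipschitz constant.

By (17), only finitely many terms contribute at each site. At a fixed $t$ the maximal one is a.s. unique, so $\mathbf Y_t$ is a.s. differentiable there. Hölder's inequality gives an integrable bound on the difference quotients of $H(\mathbf Y_t)$. Dominated convergence then proves unbiasedness, as in Koch and Robert (2022).

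**Part ii).** Fix $a<t<\min(b,t_c)$. With the shift used in (15),
$$\mathbb P(\|S'-S\|\le R\mid S,G)\le e^{\|S\|/L}\,\frac{\int_{\|y\|\le R}e^{\Phi_t(y)}dy}{\int e^{\Phi_t(y)-\|y\|/L}dy}.$$
The law of $\|S\|/L$ is fixed. As $L\to\infty$, the denominator tends to infinity on the event $\{\int e^{\Phi_t}dy=\infty\}$, which has some probability $\pi_0>0$. Thus
$$\liminf_{L\to\infty}\Delta_L(t)\ge\pi_0\inf_{\|y\|>R}\gamma(y)$$
for every $R$, and $\Delta_L(t)\to\infty$. Apply Theorems 1 and 2 on $[a,t]$. ∎

## B Analytical formulas

### B.1 Proof of Proposition 1

A linear change of coordinates reduces to $\Sigma=\mathrm{Id}$. In the scheme of Koch and Robert, $V_t(x)$ is distributed as $(d-\chi_d^2)/(2t)$. Its variance is $d/(2t^2)$, which gives the first claim.

For the second, write $G(x)=\xi'x$ with $\xi$ standard normal, and take $w=N(0,\varepsilon^{-1}\mathrm{Id})$. Then $p_t\,dw$ is Gaussian with covariance $(t+\varepsilon)^{-1}\mathrm{Id}$, so $\Delta_w(t)=d/(t+\varepsilon)$. Up to an additive function of $S$ and $t$,
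$$F_t=\frac{\|\sqrt t\,\xi-\varepsilon S\|^2}{2(t+\varepsilon)}.$$
This expression has the law of $\chi_d^2/2$, so $\mathbb E\operatorname{Var}(F_t\mid S)\le d/2$. By (10),
$$\sup_xk(x)\ge\int k\,dw\ge\int_a^b\frac d{2(t+\varepsilon)^2}\,dt.$$
Let $\varepsilon\to0$. ∎

### B.2 Proof of Proposition 2

Fix $\varepsilon\in(0,1)$. In this proof, $C$ may depend on $\varepsilon$ but not on $L$. Let $B_k$ be the centred ball of radius $e^k$ for $k\ge0$, with $B_{-1}=\emptyset$. Let $\bar G_k$ be the Lebesgue average of $G$ over $B_k$. For $y\in B_k$ and independent uniform points $z,z'$ of $B_k$,
$$\operatorname{Var}(G(y)-\bar G_k)=2\,\mathbb E\gamma(y-z)-\mathbb E\gamma(z-z')\le(1+3\varepsilon)k+C.$$
Taking $y=0$ shows that $\Xi=\sup_k(\sqrt t\,\bar G_k-\varepsilon k)_+$ is integrable.

Let $\mu$ be a measure with $\mu(B_k)\le Ce^{dk}$, and put
$$J_k=\int_{B_k\setminus B_{k-1}}e^{\sqrt t\,(G-\bar G_k)-t\gamma}\,d\mu.$$
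Since $\gamma\ge(1-\varepsilon)k-C$ on this annulus,
$$\int_{B_n}e^{\Phi_t}d\mu\le e^\Xi\sum_{k\le n}e^{\varepsilon k}J_k,\qquad\mathbb EJ_k\le Ce^{(d-t/2+5t\varepsilon/2)k}. \tag{18}$$
For $t>2d$, Lebesgue measure $\mu$ and small $\varepsilon$, the series converges a.s. Hence $t_c\le2d$.

Now let $w$ be either measure in part i). Every ball of radius $R\ge1$ has $w$-mass at most $C(R/L)^d$, and $\int e^{\|x\|/(2L)}dw\le C$. Conditionally on $S$, apply (18) with
$$t=2d,\qquad\mu=L^dw(S+\cdot),\qquad n=\lceil2\log L\rceil.$$
The remaining integral $\int_{B_n^c}e^{\Phi_t}d\mu$ has mean $\mathbb E\mu(B_n^c)\le C$. Thus $L^de^{F_{2d}-\Xi}$ has mean at most $CL^{2(1+5d)\varepsilon}$.

Since $\varepsilon$ is arbitrary, Jensen's inequality and Lemma 1 ii) give
$$\int_0^{2d}\Delta_w(t)\,dt\ge(2d-o(1))\log L.$$
On the other hand, $\Delta_w(t)\le\Delta_w(0)\le(1+o(1))\log L$. For $t<2d$, monotonicity bounds the integral by $t\Delta_w(0)+(2d-t)\Delta_w(t)$. Therefore
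$$\Delta_w(t)\sim\log L\qquad\text{for every }t<2d.$$

Theorem 1 now gives i), and Theorem 2 gives ii). Finally, suppose that $t_c<2d$. Then Theorem 3 i) would give a spectral scheme of bounded cost on an interval $[a,b]\subset(t_c,2d)$, contradicting i). Hence $t_c=2d$. ∎

## References

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216.

Dieker, A. B. and Mikosch, T. (2015). Exact simulation of Brown–Resnick random fields at a finite number of locations. *Extremes*, 18:301–314. arXiv:1406.5624.

Dombry, C. and Kabluchko, Z. (2017). Ergodic decompositions of stationary max-stable processes in terms of their spectral functions. *Stochastic Processes and their Applications*, 127:1763–1784. arXiv:1601.00792.

Dombry, C. and Kabluchko, Z. (2018). Random tessellations associated with max-stable random fields. *Bernoulli*, 24:30–52.

Dombry, C., Ribatet, M. and Stoev, S. (2018). Probabilities of concurrent extremes. *Journal of the American Statistical Association*, 113:1565–1582. arXiv:1503.05748.

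Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282.

Hashorva, E. (2025). Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094.

Jankowiak, M. and Obermeyer, F. (2018). Pathwise derivatives beyond the reparameterization trick. In *Proceedings of the 35th International Conference on Machine Learning*.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *The Annals of Probability*, 37:2042–2065.

Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Annales des sciences mathématiques du Québec*, 9:105–150.

Koch, E. and Robert, C. Y. (2022). Stochastic derivative estimation for max-stable random fields. *European Journal of Operational Research*, 302:575–588. arXiv:1812.05893.

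Tillich, J.-P. and Zémor, G. (2004). The Gaussian isoperimetric inequality and decoding error probabilities for the Gaussian channel. *IEEE Transactions on Information Theory*, 50:328–331.

Vessella, S. (1999). A continuous dependence result in the analytic continuation problem. *Forum Mathematicum*, 11:695–703.

Where an arXiv identifier is given, theorem numbers refer to the arXiv version.
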